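# A Sharp NP-Hardness Threshold for Training Associative Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Taskar, Chatalbashev and Koller (2004) train associative Markov networks (AMNs) by placing a linear programming relaxation inside a max-margin quadratic program (QP). Their method is exact for two labels. They asked whether, for more labels, the approximation guarantee of the relaxation implies a guarantee on the learned margin. We answer with a sharp threshold. Call a margin *$\beta$-stable* if it survives shrinking each clique log-potential by a factor of up to $\beta$. For $K\ge3$ labels and cliques of at most $m\ge2$ nodes, let $r=\min(m,K-1)$. A short extension of known arguments shows that the relaxed hard-margin QP attains every $r$-stable margin. Our main result is that, unless NP = RP, no efficient learner of AMN weights can lower $r$. For every $\beta<r$ and $\varepsilon>0$, it is hard, given data with a constant $\beta$-stable margin, to find nonzero weights whose exact MAP assignment is correct on more than a $1/K+\varepsilon$ fraction of the training nodes. This holds with bounded degree and a constant number of bounded features, where the constants depend on $K,m,\beta,\varepsilon$.

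## 1. Introduction

In collective classification, linked objects are labeled jointly. Associative Markov networks model the common situation in which linked objects tend to agree: each clique earns a nonnegative, label-dependent reward when all of its nodes share a label. Max-margin training seeks weights under which the true labeling outscores every competitor in proportion to the number of nodes that the competitor gets wrong.

Checking this requirement is an inference problem, which Taskar *et al.* (2004) replace by a linear program (LP). With two labels nothing is lost. With more labels, they round the LP with no loss on the node potentials and a factor $m$ loss on the clique potentials. Their conclusion asks what such bounds say about the margin of the learned model.

Later work has clarified parts of this question. Kulesza and Pereira (2007) showed that separability under exact inference need not give separability under approximate inference. Finley and Joachims (2008), Martins *et al.* (2009) and Meshi *et al.* (2016) analyzed relaxed training and the conditions under which it succeeds. Deciding separability is NP-hard for general pairwise models (Sontag et al., 2010) and for trees of unknown structure (Meshi et al., 2013). For inference in pairwise Potts models, Lang *et al.* (2018; 2021) proved that the LP is tight when the optimum survives shrinking edge weights by a factor of up to two. None of these results determines what an arbitrary efficient learner can achieve on separable AMN data.

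In this paper, we show that the original relaxed QP already tolerates the best possible stability factor, $r=\min(m,K-1)$, for every fixed $K\ge3$ and $m\ge2$. If the data have an $r$-stable margin, the hard-margin QP attains that margin and makes no training errors. Under any smaller stability factor, unless NP = RP, no polynomial-time learner can guarantee weights whose MAP assignment is noticeably more accurate than guessing. In particular, an ordinary margin gives no such guarantee, even for pairwise networks with three labels.

The lower bound is our main contribution. It applies to *proper* learners, which output AMN weights, and it judges those weights by exact MAP inference. To our knowledge, it is the first hardness result for training AMNs that matches the guarantee of an algorithm.

The main obstacle is that a learner chooses the potentials. A reduction for inference can rely on carefully balanced gadgets, but a learner may rescale them or change which labels they reward. We first build hard networks that use no node potentials. We then embed them in a training instance where every wrong choice of weights causes errors at almost as many nodes as guessing would.

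## 2. Associative Markov Networks

We use the labels $\mathbb Z_K=\{0,\dots,K-1\}$, with addition modulo $K$. A *training instance* has $N$ nodes, a true assignment $\hat{\mathbf y}$, and a list of cliques, each with between 2 and $m$ nodes. The *degree* of a node is the number of cliques containing it. Node $i$ has features $\mathbf x_i$, and clique $c$ has features $\mathbf x_c\ge0$. We allow repeated cliques; merging them and adding their features changes no score.

The weights $\mathbf w$ consist of vectors $\mathbf w_n^k$ and $\mathbf w_e^k\ge0$ for each label $k$. They define log-potentials $\theta_i^k=\mathbf w_n^k\cdot\mathbf x_i$ and $\theta_c^k=\mathbf w_e^k\cdot\mathbf x_c\ge0$.

A *fractional assignment* $\mathbf y$ gives each node a probability vector $(y_i^k)_k$. Ordinary assignments are the integral ones. Put $y_c^k=\min_{i\in c}y_i^k$. The score of $\mathbf y$ is

$$S(\mathbf y)=\sum_{i,k}\theta_i^ky_i^k+\sum_{c,k}\theta_c^ky_c^k .$$

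A *MAP assignment* maximizes $S$ over ordinary assignments. The LP of Taskar *et al.* maximizes it over fractional ones. The error of $\mathbf y$ is $\Delta(\mathbf y)=\sum_i(1-y_i^{\hat y_i})$, and its *accuracy* is $1-\Delta(\mathbf y)/N$.

We split the score difference as $S(\mathbf y)-S(\hat{\mathbf y})=U(\mathbf y)+G(\mathbf y)-F(\mathbf y)$. Here $U$ is the change in the node terms, and

$$G(\mathbf y)=\sum_{c,k:\ \hat y_c^k=0}\theta_c^ky_c^k,\qquad F(\mathbf y)=\sum_{c,k:\ \hat y_c^k=1}\theta_c^k(1-y_c^k)$$

are the clique rewards that $\mathbf y$ gains and forfeits.

## 3. Stable Margin Estimation

**Stable margins.** For $\beta\ge1$, we say that $\mathbf w$ has *$\beta$-stable margin* $\gamma>0$ if every ordinary assignment satisfies

$$F(\mathbf y)/\beta-G(\mathbf y)-U(\mathbf y)\ \ge\ \gamma\,\Delta(\mathbf y). \tag{1}$$

An instance has this margin if some $\mathbf w$ with $\|\mathbf w\|\le1$ does. For $\beta=1$, this is the usual margin. In general, Eq. (1) says that the margin remains at least $\gamma$ when each $\theta_c^k$ is multiplied by its own factor in $[1/\beta,1]$.

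This is a margin version of the stability of Bilu and Linial (2012). It has the same form as the rounding bound of Taskar *et al.*: node terms are kept exactly, and clique terms may lose a factor.

**The relaxed QP.** Define the slacks

$$\xi_\beta(\mathbf w)=\max_{\mathbf y\text{ ordinary}}(\Delta+U+G-F/\beta)(\mathbf y),\qquad \xi'(\mathbf w)=\max_{\mathbf y\text{ fractional}}(\Delta+U+G-F)(\mathbf y).$$

Both are nonnegative. Every MAP assignment has error at most $\xi_1(\mathbf w)\le\xi'(\mathbf w)$.

The exact QP minimizes $\frac12\|\mathbf w\|^2+C\xi_1(\mathbf w)$. The relaxed QP uses $\xi'$ in place of $\xi_1$, and Taskar *et al.* show that it can be solved in polynomial time. Its hard-margin form minimizes $\|\mathbf w\|^2$ subject to $\xi'(\mathbf w)=0$.

**Theorem 3.1** *Let $r=\min(m,K-1)$. Then $\xi'(\mathbf w)\le K\xi_r(\mathbf w)$ for all $\mathbf w$. If an instance has $r$-stable margin $\gamma$, the normalized solution of the hard-margin relaxed QP has margin at least $\gamma$. For $C>1/(2\gamma^2)$, the soft-margin solution also has $\hat{\mathbf y}$ as its only MAP assignment.*

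The proof is in Appendix A. It follows the argument of Lang *et al.* (2018; 2021), which builds on Makarychev *et al.* (2014). For pairwise Potts models, the hard-margin statement is essentially the curvature theorem of Lang *et al.* (2021). A similar factor $K-1$ appears for stable independent sets in $K$-colorable graphs (Angelidakis et al., 2019).

## 4. Typed Networks

Our lower bound starts from a special kind of AMN. In a *typed network*, each clique $c$ has a *type* in $\mathbb Z_K$ and a *strength* $a_c\in(0,1]$. The clique earns $a_c$ if all its nodes are labeled with its type, and earns nothing otherwise. There are no node potentials.

We compare each assignment $\mathbf y$ with the all-zero assignment. Let $\operatorname{gain}(\mathbf y)$ be the reward it earns from cliques of nonzero type. Let $\operatorname{loss}(\mathbf y)$ be the total strength of the type-0 cliques that it fails to earn, and let $|\mathbf y|$ be its number of nonzero labels.

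**Theorem 4.1** *Fix $2\le r\le K-1$ and a rational $\beta\in[1,r)$. There are constants $g\in(0,1)$ and $B$, and a polynomial-time map from Boolean formulas to typed networks with cliques of size at most $r$ and degree at most $B$, with the following properties. Let $n$ be the number of nodes.*

*(a) If the formula is satisfiable, some $\mathbf y$ has $\operatorname{gain}(\mathbf y)-\operatorname{loss}(\mathbf y)\ge gn$.*

*(b) If it is unsatisfiable, every $\mathbf y$ has $\operatorname{loss}(\mathbf y)/\beta-\operatorname{gain}(\mathbf y)\ge g|\mathbf y|$.*

Appendix B gives the proof. Each main clique of type 0 represents a long conjunction over $r$-valued variables. Breaking the clique costs a little less than 1, and lets its $r$ nodes earn the fraction of literals that are true. For a satisfiable formula, many conjunctions can be made entirely true. For an unsatisfiable one, very few can have much more than a $1/r$ fraction of true literals. This is the source of the factor $r$.

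## 5. Hardness of Training AMNs

An *expansion move* gives one common label to a set of nodes and leaves the rest unchanged (Boykov et al., 2001). For constants $d,B',\gamma$, call an instance *$(\beta,d,B',\gamma)$-regular* if:

- its node features are zero, its clique features lie in $[0,1]^d$, and its degree is at most $B'$;
- some $\mathbf w^*$ with $\|\mathbf w^*\|\le1$ has $\beta$-stable margin $\gamma$;
- under $\mathbf w^*$, every assignment other than $\hat{\mathbf y}$ is strictly improved by some expansion move.

By the last condition, local search recovers the true labels from any starting point once $\mathbf w^*$ is known. Call $\mathbf w$ *$\varepsilon$-useful* if $\mathbf w_e\ne0$ and at least one of its MAP assignments has accuracy above $1/K+\varepsilon$.

**Theorem 5.1** *Fix $K\ge3$, $m\ge2$, $1\le\beta<\min(m,K-1)$ and $\varepsilon\in(0,1/2)$. There are constants $d,B',\gamma>0$ for which the following holds. If a randomized polynomial-time algorithm outputs $\varepsilon$-useful weights with probability at least $\varepsilon$ on every $(\beta,d,B',\gamma)$-regular instance, then NP = RP. If the algorithm is deterministic, then P = NP.*

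The construction, given in Appendix C, has three parts.

**Cores.** We place several typed networks side by side, each with its own block of features. If one of them comes from an unsatisfiable formula, weights supported on its block give a stable margin. Each network appears under all $K$ cyclic shifts of the labels, so that favoring one label does not help the learner.

**Followers.** Almost all nodes belong to groups of $K$ *followers*, one for each true label. The followers in a group have identical weak links to core nodes. Under the intended weights and the true core labels, these links carry no reward. We show that if the learner's largest weight lies in the block of a satisfiable formula, the links pull almost every group to a single label. Exactly one follower in such a group is then correct.

**Selection.** Useful weights therefore point to an unsatisfiable formula in a list. This suffices to prune a search for a satisfying assignment, by a standard argument for selective and membership-comparable sets (Selman, 1979; Ogihara, 1995).

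The case $\beta=1$ shows how little an ordinary margin guarantees.

**Corollary 5.2** *Fix $K\ge3$, $C>0$ and $\varepsilon\in(0,1/2)$, and assume P $\ne$ NP. For some $\gamma>0$, no polynomial-time algorithm can do either of the following on all pairwise instances with margin $\gamma$:*

*(a) find weights with a positive margin;*

*(b) find weights with exact objective below $(1-1/K-\varepsilon)CN$.*

**Proof** On a regular instance, either output has $\mathbf w_e\neq0$ and MAP error below $(1-1/K-\varepsilon)N$. Apply Theorem 5.1 with $m=2$ and $\beta=1$. ∎

For comparison, the optimal objective on these instances is at most the constant $1/(2\gamma^2)$, while $\mathbf w=0$ attains $CN$.

## 6. A Small Example

For the relaxed QP itself, the tightness of $r$ needs no complexity assumption. The following example has 12 nodes when $K=3$ and $m=2$.

**Proposition 6.1** *Let $K\ge3$, $m\ge2$ and $1\le\beta<r=\min(m,K-1)$. Some instance with $K(r+2)$ nodes has a positive $\beta$-stable margin, yet its hard-margin relaxed QP is infeasible.*

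**Proof** Choose $\beta<b<r$ and $0<\eta<1-b/r$. Let $\mathbf e_l$, for $l\in\mathbb Z_K$, be the standard basis vectors. Node features are zero.

For each $j\in\mathbb Z_K$, create nodes $u_1,\dots,u_r$ with true label $j$, and nodes $h,h'$ with true label $j+1$. Add the clique $\{u_1,\dots,u_r\}$ with features $b\,\mathbf e_j$, the edges $\{h,u_k\}$ with features $\mathbf e_{j+k}$, and the edge $\{h,h'\}$ with features $\eta\,\mathbf e_{j+1}$.

Take $\mathbf w_e^k=\mathbf e_k$. In each component at most one edge $\{h,u_k\}$ earns a reward, and it does so only if $b$ is forfeited. A component containing an error therefore contributes at least $\min(b/\beta-1,\eta/\beta)>0$ to the left side of Eq. (1). So the stable margin is positive.

Now take any $\mathbf w_e\ne0$. Let $\Lambda_l=\max_k\mathbf w_e^k\cdot\mathbf e_l$, attained at $k=\kappa(l)$, and let $\Lambda=\sum_l\Lambda_l>0$. Then $S(\hat{\mathbf y})\le(b+\eta)\Lambda$.

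In component $j$, spread $h$ and $h'$ uniformly over $j+1,\dots,j+r$. Give $u_k$ mass $1/r$ on $j+k$ and the rest on $j$. Finally, at every node, transfer the mass of each label $l$ to $\kappa(l)$. This fractional assignment scores at least

$$\sum_j\Big[b\Big(1-\frac1r\Big)\Lambda_j+\frac1r\sum_{k=1}^r\Lambda_{j+k}\Big]=\Big(b+1-\frac br\Big)\Lambda>S(\hat{\mathbf y}).$$

Hence $\xi'(\mathbf w)>0$. If $\mathbf w_e=0$, then $\xi'(\mathbf w)=N$. ∎

## 7. Conclusion

For $K\ge3$ and $m\ge2$, the relaxed QP preserves margins that are stable by a factor of $\min(m,K-1)$. Below that factor, unless NP = RP, no efficient proper learner can guarantee MAP accuracy noticeably above chance. Tighter relaxations, other surrogate losses and other regularizers therefore cannot lower this worst-case threshold.

The result has two limits. First, it concerns AMN weights judged by exact MAP inference, and does not rule out other kinds of predictors. Second, it uses label-dependent rewards, which distinguish AMNs from Potts models. It would be interesting to determine the threshold for each fixed $K$ when either restriction is changed.

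## A. The Relaxed Margin

**Proof** (For Theorem 3.1) Fix a fractional $\mathbf y$. For a label $k$ and $t\in(0,1]$, let $\mathbf y^{k,t}$ give label $k$ to each node with $y_i^k\ge t$, and agree with $\hat{\mathbf y}$ elsewhere. For a function $f$ of assignments, put

$$I[f]=\sum_k\int_0^1f(\mathbf y^{k,t})\,dt .$$

Node $i$ receives a label $l\ne\hat y_i$ exactly when $k=l$ and $t\le y_i^l$. Hence $I[\Delta]=\Delta(\mathbf y)$ and $I[U]=U(\mathbf y)$. A whole clique $c$ receives label $l$ whenever $k=l$ and $t\le y_c^l$. Hence $I[G]\ge G(\mathbf y)$.

Now suppose that $\hat y_c^l=1$. The coefficient of $\theta_c^l$ in $I[F]$ is $\sum_{k\ne l}\max_{i\in c}y_i^k$. Each of its $K-1$ summands is at most $1-y_c^l$. The sum is also at most $\sum_{i\in c}(1-y_i^l)\le m(1-y_c^l)$. Thus $I[F]\le rF(\mathbf y)$, and

$$(\Delta+U+G-F)(\mathbf y)\ \le\ I[\Delta+U+G-F/r]\ \le\ K\xi_r(\mathbf w).$$

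If $\|\mathbf w\|\le1$ and $\mathbf w$ has $r$-stable margin $\gamma$, then $\xi_r(\mathbf w/\gamma)=0$, so $\xi'(\mathbf w/\gamma)=0$. The hard-margin solution therefore has norm at most $1/\gamma$, and normalizing it gives margin at least $\gamma$. The soft-margin solution has $C\xi'\le1/(2\gamma^2)$. For $C>1/(2\gamma^2)$, its MAP assignments have error below 1, and hence error 0. ∎

## B. Constructing Typed Networks

We use two published results.

**Chan's theorem** (Chan, 2016). *Let $q\ge3$ and $r\ge2$. Let $\Gamma$ be a proper subgroup of $\mathbb Z_r^q$ such that any two coordinates of a uniform element of $\Gamma$ are independent and uniform. For each $\zeta>0$, there is a polynomial-time map from formulas to lists of constraints, each requiring $q$ distinct $\mathbb Z_r$-valued variables to lie in a given coset of $\Gamma$, with the following property. For a satisfiable formula, some assignment meets at least a $1-\zeta$ fraction of the constraints. For an unsatisfiable formula, none meets more than a $|\Gamma|/r^q+\zeta$ fraction.*

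The variables in a constraint are distinct because Chan's instances are $q$-partite. Constraint weights can be replaced by repetitions, with an arbitrarily small change in $\zeta$.

**Expanders.** *For each $\lambda>0$ there is a $D$ such that, for every $R\ge1$, one can build in time polynomial in $R$ a $D$-regular multigraph on $R$ vertices with*

$$\left|\frac{e(X,Y)}D-\frac{|X||Y|}R\right|\le\lambda\sqrt{|X||Y|} \tag{2}$$

*for all vertex sets $X,Y$.*

Here loops are allowed, and $e(X,Y)$ counts ordered adjacent pairs with multiplicity. To obtain these graphs, add loops to constant-degree expanders of every size (Dinur, 2007), take a constant power, and apply the mixing lemma (Hoory et al., 2006).

A *literal* is a condition "$v=k$" with $k\in\{1,\dots,r\}$, and a *term* is a list of literals. A partial assignment $a$ satisfies this literal if $a(v)$ is defined and equals $k$. Given a list of terms, let $\mu(a)$ be the fraction of literal occurrences whose variable is defined by $a$.

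**Lemma B.1** *Fix $r\ge2$, $\tau\in(1/r,1)$ and $\delta>0$. There are constants $\ell\ge r$ and $\eta\in(0,1)$, and a polynomial-time map from formulas to lists of terms of length $\ell$, with the following properties. Let $P$ be the number of terms.*

*(a) For a satisfiable formula, some total assignment satisfies every literal in at least $\eta P$ terms.*

*(b) For an unsatisfiable formula, every partial assignment $a$ satisfies more than $\tau\ell$ literals in at most $\delta\eta\mu(a)P$ terms.*

**Proof** We first choose the constants. Put $A=(1+(r-1)\rho)^\tau(1-\rho)^{1-\tau}$. At $\rho=0$ we have $A=1$, and the derivative of $\log A$ is $\tau r-1>0$. So we can fix $\rho\in(0,1)$ with $A>1$.

Choose $h\ge2$ so large that $q=2^h-1$ satisfies $A^q\ge4r^h$. Let $\Gamma$ consist of the vectors $(\sum_{i\in X}z_i)_{\emptyset\ne X\subseteq\{1,\dots,h\}}$ for $z\in\mathbb Z_r^h$. It has $r^h$ elements. Its coordinates are uniform and pairwise independent, because one of any two distinct sets contains an index that the other lacks. Next choose $t\ge r$ with $tqr^q2^{-t}\le\delta/2$, and put $\zeta=\min(1/(2t),r^{h-q})$.

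Apply Chan's theorem to obtain $M$ constraints, and rename the values $1,\dots,r$. As in Feige *et al.* (1996), list the $r^h$ satisfying local assignments of each constraint. Call these the *basic terms*. The output consists of the concatenations of all $t$-tuples of basic terms. Thus $\ell=qt$ and $P=(r^hM)^t$. Put $\eta=r^{-ht}/2$, so that $\eta P=M^t/2$.

In case (a), some assignment fully satisfies at least $((1-\zeta)M)^t\ge M^t/2$ terms.

In case (b), form a random total assignment $a'$ by treating the variables independently. If $a(v)$ is defined, keep it with probability $\rho$. In all other cases, choose a uniform value. For a basic term $T$, put

$$\Phi(T)=r^q\Pr[a'\text{ satisfies all of }T].$$

The variables of $T$ are distinct, so $\Phi(T)$ is a product with one factor per literal. The factor is $1+(r-1)\rho$ if $a$ satisfies the literal, 1 if its variable is undefined, and $1-\rho$ otherwise. Applying the soundness bound to each outcome of $a'$ gives

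$$\sum_{T\text{ basic}}\Phi(T)\le r^q(r^{h-q}+\zeta)M\le2r^hM .$$

Call a constraint or basic term *touched* if $a$ defines one of its variables. The number $\mu(a)$ is also the fraction of the $qM$ variable occurrences in constraints that $a$ defines. So at most $qM\mu(a)$ constraints are touched. The basic terms of one constraint describe disjoint events, so

$$\sum_{T\text{ touched}}\Phi(T)\le r^qqM\mu(a).$$

Suppose $a$ satisfies more than $\tau\ell$ literals of $(T_1,\dots,T_t)$. Then some $T_i$ is touched, and $\prod_i\Phi(T_i)\ge A^\ell\ge(4r^h)^t$. The number of such tuples is therefore at most

$$\frac{t\cdot r^qqM\mu(a)\cdot(2r^hM)^{t-1}}{(4r^h)^t}\le tqr^q2^{-t}\mu(a)M^t\le\delta\eta\mu(a)P .\qquad∎$$

**Proof** (For Theorem 4.1) Choose rationals $b$ and $\tau$ with $\beta/r<b<1$ and $1/r<\tau<b/\beta$. Apply Lemma B.1 with $\delta=(1-b)/(8\beta)$, and set

$$\omega=\frac{(1-b)\eta}{2\ell},\qquad \lambda=\min\Big(\frac{b/\beta-\tau}2,\frac\omega{4\beta}\Big),\qquad g=\min\Big(\frac{b/\beta-\tau}{2r},\frac\omega{2\beta}\Big).$$

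Let $D$ be the expander degree for $\lambda$.

For each term $T$, create nodes $(T,1),\dots,(T,r)$. For each variable $v$ with $R_v$ occurrences, create $R_v$ nodes, called the *hubs* of $v$. There are $\ell P$ hubs, so $n=(r+\ell)P\le2\ell P$. Identify both the occurrences and the hubs of $v$ with the vertices of an expander on $R_v$ vertices. This use of expanders to bound degrees goes back to Papadimitriou and Yannakakis (1991). The cliques are:

- for each term $T$, a clique on its $r$ nodes, of type 0 and strength $b$;
- for each occurrence of "$v=k$" in $T$ and each of its $D$ neighboring hubs, an edge from $(T,k)$ to that hub, of type $k$ and strength $1/(\ell D)$;
- the edges of one cycle through all hubs, of type 0 and strength $\omega$.

The degree is at most $B=\ell D+2$.

*Part (a).* Take the assignment from Lemma B.1(a), and label each hub with the value of its variable. For each fully satisfied term $T$, give every node $(T,k)$ the label $k$. Label all other nodes 0. Each fully satisfied term gains 1 and loses $b$, so

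$$\operatorname{gain}-\operatorname{loss}\ge(1-b)\eta P-\omega\ell P=\omega\ell P\ge gn .$$

*Part (b).* Fix $\mathbf y$. Call a term *active* if one of its nodes has a nonzero label. Let $n_a$ count the active terms, and let $n_h$ count the hubs with nonzero labels. Each such hub breaks the cycle edge that follows it. Thus

$$\operatorname{loss}(\mathbf y)\ge bn_a+\omega n_h,\qquad|\mathbf y|\le rn_a+n_h .$$

For $1\le k\le r$, let $X_{vk}$ be the occurrences of "$v=k$" in active terms, and let $Y_{vk}$ be the hubs of $v$ labeled $k$. Then $\sum|X_{vk}|=\ell n_a$ and $\sum|Y_{vk}|\le n_h$. By Eq. (2) and $\sqrt{xy}\le x+y$,

$$\operatorname{gain}(\mathbf y)\le\sum_{v,k}\frac{e(X_{vk},Y_{vk})}{\ell D}\le\frac1\ell\sum_{v,k}|X_{vk}|\frac{|Y_{vk}|}{R_v}+\lambda(n_a+n_h). \tag{3}$$

Draw a partial assignment $a$ by setting $a(v)=k$ with probability $|Y_{vk}|/R_v$, and leaving $v$ undefined with the remaining probability. Then $\mathbb E\,\mu(a)\le n_h/(\ell P)$.

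The first term on the right of Eq. (3) is the expected sum, over active terms, of the fraction of literals that $a$ satisfies. By Lemma B.1(b), it is at most

$$\tau n_a+\delta\eta P\,\mathbb E\,\mu(a)\le\tau n_a+\frac{\delta\eta}\ell n_h=\tau n_a+\frac\omega{4\beta}n_h .$$

Combining these bounds gives

$$\frac{\operatorname{loss}(\mathbf y)}\beta-\operatorname{gain}(\mathbf y)\ge\frac{b/\beta-\tau}2\,n_a+\frac\omega{2\beta}\,n_h\ge g|\mathbf y| .\qquad∎$$

## C. Constructing Training Instances

By slightly increasing $\beta$ and decreasing $\varepsilon$, we may assume that both are rational. Take $g$ and $B$ from Theorem 4.1 with $r=\min(m,K-1)$. Put

$$J=\lceil4/\varepsilon\rceil,\qquad f_0=\frac g{4BK}.$$

Choose a new $\lambda>0$ with $\lambda^2\le\varepsilon f_0/(3JK)$, and let $D$ be its expander degree. Then put

$$L=\Big\lceil\frac{3DK}\varepsilon\Big\rceil,\quad Q=DKL^D,\quad\nu=\frac{f_0}{2DL},\quad\alpha=\frac g{8K^2Q},\quad\sigma=\frac{\alpha\nu}{4J}.$$

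These choices give

$$2\alpha Q<g,\qquad2\alpha KQ+2\sigma J\le\frac g{2K},\qquad2\sigma J<\alpha\nu . \tag{4}$$

Given formulas $\psi_1,\dots,\psi_J$, let $H_1,\dots,H_J$ be their typed networks. Taking disjoint copies preserves both parts of Theorem 4.1. Since $J$ is constant, we may therefore assume that all the networks have the same number $n$ of nodes.

The training instance has zero node features and $d=JK$ clique features. The basis vectors are $\mathbf e_{s,l}$, for *blocks* $s\in\{1,\dots,J\}$ and $l\in\mathbb Z_K$.

**Cores.** For each block $s$, label $j$ and node $v$ of $H_s$, create a *core node* $z=(s,j,v)$ with true label $j$. A clique of $H_s$ with type $l$ and strength $a_c$ gives a *core clique* in copy $(s,j)$, with features $a_c\mathbf e_{s,j+l}$. Let $Z_s$ be the $Kn$ core nodes of block $s$, and let $Z=\bigcup_sZ_s$. For $z=(s,j,v)$, put

$$\mathbf p(z)=\sum_{l\ne j}\mathbf e_{s,l}.$$

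**Followers.** Take an expander of degree $D$ on $Z$. For each $z\in Z$ and each $\chi\in\{1+\frac1L,1+\frac2L,\dots,2\}^D$, create a *group* of $K$ followers, one with each true label. Let $z_1,\dots,z_D$ be the expander neighbors of $z$. For each $i$, join every follower in the group to $z_i$ by a *link* with features $\alpha\chi_i\mathbf p(z_i)$. Each core node lies in $Q$ links.

**Rings.** For each $j$, add a cycle through all nodes with true label $j$. Each edge of this *ring* has features $\sigma\sum_s\mathbf e_{s,j}$.

The construction takes polynomial time. All features lie in $[0,1]^d$, and the degree is at most $B'=B+Q+2$. Put $\gamma=\sigma/(\beta\sqrt K)$.

**Lemma C.1** *If some $\psi_s$ is unsatisfiable, the instance is $(\beta,d,B',\gamma)$-regular.*

**Proof** Take $\mathbf w_e^k=\mathbf e_{s,k}$ and $\mathbf w_n=0$, so that $\|\mathbf w\|=\sqrt K$. Each copy $(s,j)$ is then $H_s$ with its labels shifted by $j$. The core cliques and links of other blocks earn nothing. An edge of ring $j$ rewards only label $j$, by $\sigma$. A link at $z\in Z_s$ earns at most $2\alpha$, and only if $z$ is mislabeled.

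Suppose $\mathbf y$ mislabels $u$ nodes of $Z_s$. It breaks at least $\Delta(\mathbf y)$ ring edges. By Theorem 4.1(b) and Eq. (4),

$$F(\mathbf y)/\beta-G(\mathbf y)\ge gu-2\alpha Qu+\frac\sigma\beta\Delta(\mathbf y)\ge\frac\sigma\beta\Delta(\mathbf y).$$

So $\mathbf w^*=\mathbf w/\sqrt K$ has $\beta$-stable margin $\gamma$.

Now let $\mathbf y\ne\hat{\mathbf y}$. If some copy $(s,j)$ has $u>0$ mislabeled nodes, give them all label $j$. The core score rises by at least $gu$, the links lose at most $2\alpha Qu<gu$, and the rings lose nothing.

Otherwise, all of $Z_s$ is correct. Choose a mislabeled node, let $j$ be its true label, and give label $j$ to every node of ring $j$. That ring gains, and no other reward changes. In both cases an expansion move strictly improves $\mathbf y$. ∎

**Lemma C.2** *Let $\mathbf w_e\ge0$ be nonzero, and let block $s$ contain one of its largest entries. If $\psi_s$ is satisfiable, every MAP assignment has accuracy at most $1/K+\varepsilon$.*

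**Proof** Scale $\mathbf w_e$ so that its largest entry is 1, and fix a MAP assignment $\mathbf y$. For a core node $z$, let

$$f(z)=\mathbf w_e^{y_z}\cdot\mathbf p(z)\in[0,K].$$

Call $z$ *loud* if $f(z)\ge f_0$.

*Many core nodes are loud.* Let $\Lambda_l=\max_k\mathbf w_e^k\cdot\mathbf e_{s,l}$, attained at $k=\kappa(l)$. Then $\Lambda=\sum_l\Lambda_l\ge1$. Let $W$ be the total strength of the type-0 cliques of $H_s$.

Under $\mathbf y$, a type-0 clique in copy $(s,j)$ earns at most $a_c\Lambda_j$. A clique of any other type earns at most $f(z)$, where $z$ is any one of its nodes. The core cliques of block $s$ therefore earn at most

$$\Lambda W+B\sum_{z\in Z_s}f(z). \tag{5}$$

Let $\mathbf y^*$ be the assignment of $H_s$ from Theorem 4.1(a). Modify $\mathbf y$ on $Z_s$ by giving $(s,j,v)$ the label $\kappa(j+y_v^*)$. If $\mathbf y^*$ earns a clique $c$ of type $l$, then the copy of $c$ in $(s,j)$ now earns $a_c\Lambda_{j+l}$. Summing over $j$ gives $a_c\Lambda$. So the core cliques of block $s$ now earn at least

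$$\Lambda(W+gn). \tag{6}$$

A link earns at most $2\alpha K$, and a ring edge earns at most $\sigma J$. By Eq. (4), the modification loses at most $Kn(2\alpha KQ+2\sigma J)\le gn/2$ on these edges. Since $\mathbf y$ is optimal and $\Lambda\ge1$, Eqs. (5) and (6) give

$$B\sum_{z\in Z_s}f(z)\ge gn/2 .$$

The average of $f$ over $Z_s$ is thus at least $2f_0$. As $f\le K$, at least an $f_0/K$ fraction of $Z_s$ is loud. Hence at least an $f_0/(JK)$ fraction of $Z$ is loud.

*Most groups are linked to a loud node.* Let $Y$ be the set of loud nodes, and let $X$ be the set of core nodes with no loud expander neighbor. Since $e(X,Y)=0$, Eq. (2) gives $|X||Y|\le\lambda^2|Z|^2$. By the choice of $\lambda$, we have $|X|\le\varepsilon|Z|/3$.

*Most of these groups take a single label.* Fix $z\in Z\setminus X$, with neighbors $z_1,\dots,z_D$. A follower in group $(z,\chi)$ that takes label $k$ earns exactly $\alpha\Pi_k$ from its links, where

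$$\Pi_k=\sum_{i:\ y_{z_i}=k}\chi_if(z_i).$$

Call an index $i$ *large* if $f(z_i)\ge f_0/(2D)$; this does not depend on $\chi$. We have $\max_k\Pi_k\ge f_0$, so every maximizing label equals $y_{z_i}$ for some large $i$.

Choose $\chi$ uniformly. Fix a large $i$ and a label $k'\ne y_{z_i}$, and condition on all coordinates except $\chi_i$. Then $\Pi_{y_{z_i}}-\Pi_{k'}$ is uniform on an arithmetic progression with $L$ terms and step at least $\nu$. It lies in $[0,\nu)$ with probability at most $1/L$. By a union bound over $i$ and $k'$, one label leads all others by at least $\nu$, except for a $DK/L\le\varepsilon/3$ fraction of the vectors $\chi$.

In a group with such a leader, every follower takes the leading label. Otherwise, switching that follower would gain at least $\alpha\nu$ on its links and lose at most $2\sigma J<\alpha\nu$ on its ring. Exactly one follower in the group is therefore correct.

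The accuracy among followers is thus at most $1/K+2\varepsilon/3$. Core nodes make up at most a $1/(KL^D)\le\varepsilon/3$ fraction of all nodes, which completes the proof. ∎

**Proof** (For Theorem 5.1) We use the learner to decide whether a formula $\varphi$ on $p$ variables is satisfiable. We stop each run at the learner's time bound, and ignore outputs that are invalid or have $\mathbf w_e=0$. Every other output *votes* for the first block that contains a largest entry of $\mathbf w_e$.

Maintain a list of pairwise incompatible prefixes of truth assignments, starting with the empty prefix. Repeatedly replace a shortest incomplete prefix by its two one-bit extensions. Whenever the list reaches $J$ entries $\pi_1,\dots,\pi_J$, form the formulas

$$\psi_s=\varphi\wedge\bigvee_{s'\ne s}[\text{the assignment extends }\pi_{s'}].$$

Build their training instance, run the learner $R$ times, and delete a prefix $\pi_s$ whose block has the fewest votes. When all remaining prefixes are complete, accept if one of them satisfies $\varphi$.

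At most $J$ prefixes of each length are split, so there are at most $Jp$ deletions. An unsatisfiable formula is never accepted. For a satisfiable formula, it suffices to show that deletions are likely to leave at least one prefix that extends to a solution.

If two or more prefixes extend to solutions, any deletion is safe. Suppose that only $\pi_s$ does. Then $\psi_s$ is unsatisfiable, and every other $\psi_{s'}$ is satisfiable. By Lemma C.1 the instance is regular, so each run is $\varepsilon$-useful with probability at least $\varepsilon$. By Lemma C.2, every useful run votes for $s$.

Take $R=O(\varepsilon^{-1}\log(Jp))$. By a Chernoff bound, block $s$ gets more than $\varepsilon R/2$ votes with probability at least $1-1/(3Jp)$. The deleted block has at most $R/J\le\varepsilon R/4$ votes, so $\pi_s$ then survives. A satisfiable formula is therefore accepted with probability at least $2/3$, and NP = RP.

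For a deterministic learner, one run per deletion suffices and the procedure never errs, so P = NP. ∎
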